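# Limits of Rank-Based Estimation of Change-Point Location under Over-Differenced Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wilcoxon-type estimator locates a change of size $\Delta_n$ in the mean of a short-range dependent series with error $O_P(\Delta_n^{-2})$, provided that $\Delta_n\to0$ and $n\Delta_n^2\to\infty$. We determine how far this can be improved by any use of the ranks when the noise is the first difference of an iid normal or Student $t_\nu$ sequence, $\nu\ge1$. Up to logarithmic factors, the smallest attainable error is $n^{-\kappa}/\Delta_n$, where $\kappa=1/3$ for normal and $\kappa=\nu/(3\nu+2)$ for Student innovations. The lower bound holds for every function of the ranks. The upper bound is attained by a rank estimator that uses the innovation law and an exhaustive search. In the same model the Wilcoxon-type estimator has error of exact order $\Delta_n^{-2}$, while the observations themselves identify the change-point exactly with probability tending to one. Thus, for $\Delta_n=n^{-\tau}$ with $\kappa<\tau<1/2$, ranking costs a power of the sample size, and the cost grows with the heaviness of the tails.

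KEYWORDS: rank statistic; change-point estimator; lower bound; non-invertible moving average

## 1 Introduction

Rank statistics have been used to locate a change in the mean since Darkhovsky (1976) and Pettitt (1979). Dehling et al. (2015) extended the Wilcoxon change-point test to near epoch dependent data, and Dehling, Vuk and Wendler (2022) studied weighted versions. Gerstenberger (2017) considered the estimator

$$\hat k_W=\min\Big\{k:|W_n(k)|=\max_{1\le l<n}|W_n(l)|\Big\},\qquad W_n(k)=\sum_{i=1}^k\sum_{j=k+1}^n\big(1_{\{X_i\le X_j\}}-1/2\big).\tag{1}$$

She showed that under short-range dependence it locates a small change $\Delta_n$ with error $O_P(\Delta_n^{-2})$. Betken (2017) obtained the rate and limit law of $\hat k_W$ under long-range dependence. For independent normal noise no estimator improves on $\Delta_n^{-2}$, see Wang, Yu and Rinaldo (2020) and Verzelen et al. (2023).

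These results agree with the general experience that little is lost by passing to ranks. Suitable rank tests are asymptotically efficient for independent data, see Hájek and Šidák (1967). Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014) analysed the likelihood of the ranks in transformation and copula models, where it retains the parametric rate. Betken and Wendler (2022) found that rank change-point tests have asymptotic relative efficiency one for long-range dependent Gaussian series.

In this paper we show that the loss can be polynomial under the assumptions of Gerstenberger (2017), and we find its exponent. The noise is

$$Y_i=\varepsilon_i-\varepsilon_{i-1}\tag{2}$$

with iid $\varepsilon_i$. It appears whenever one examines the increments of a trend observed with independent errors. A change in the mean of the increments is a kink in the trend, which can be located very precisely, see Hinkley (1969) and Perron and Zhu (2005). The question is how much of this precision survives in the ranks of the increments. Our answer is a lower bound for all rank estimators and an estimator that attains it up to logarithmic factors. To our knowledge, the earlier lower bounds for change-point location do not separate rank procedures from general ones.

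Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs and analyses the estimator. Sections 5 and 6 collect auxiliary results.

## 2 Definitions, assumptions and main results

We observe

$$X_i=\begin{cases}Y_i+\mu,&1\le i\le k^*,\\ Y_i+\mu+\Delta_n,&k^*<i\le n,\end{cases}\tag{3}$$

and write $\mathrm P_k$ for the law of the sample when $k^*=k$. Let $R=(R_1,\dots,R_n)$ be the vector of ranks. A *rank estimator* or *rank test* is any function of $R$. The estimator (1) is an example, because

$$W_n(k)=\sum_{i\le k}\big((n+1)/2-R_i\big).\tag{4}$$

**Assumption 2.1.** The noise is given by (2). The iid innovations $\varepsilon_i$ are either standard normal, in which case we set $\gamma=0$, or Student $t_\nu$ with $\nu\ge1$, in which case $\gamma=1/\nu$.

**Assumption 2.2.**

a) For a fixed $0<\theta<1$, the change-point belongs to $\mathcal N_n=\{k:|k-n\theta|\le\sqrt n\}$.

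b) $\Delta_n>0$, $\Delta_n\to0$ and $n\Delta_n^2\to\infty$.

The process (2) is a function of two consecutive iid variables. Its distribution function is smooth, and the differences $Y_1-Y_k$, $k\ge2$, have uniformly bounded densities. For normal innovations and for $\nu>1$ it is therefore covered by Theorem 2.1 of Gerstenberger (2017). Cauchy innovations have no mean, but we include them, as her simulation study does. Set

$$\kappa=\frac1{3+2\gamma}.$$

Thus $\kappa=1/3$ for normal and $\kappa=1/5$ for Cauchy innovations. The main result is the following lower bound.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $r_n\ge1$ be integers with*

$$r_n=o\Big(\frac{1}{n^{\kappa}\Delta_n\log^4n}\Big).$$

*Then every sequence of rank estimators $\tilde k$ satisfies*

$$\max_{k\in\mathcal N_n}\mathrm P_k\big(|\tilde k-k|\ge r_n\big)\to1.$$

*The estimators may depend on $\mu$, $\theta$, $\Delta_n$ and the innovation law.*

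The next theorem shows that the exponent $\kappa$ is sharp.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. The rank estimator $\hat k_R$ of Subsection 4.1, which depends on the innovation law but not on $\mu$, $\theta$ or $\Delta_n$, satisfies*

$$\min_{k\in\mathcal N_n}\mathrm P_k\Big(|\hat k_R-k|\le\frac{\log^9n}{n^{\kappa}\Delta_n}\Big)\to1.$$

The estimator $\hat k_R$ searches over a very large finite set. Its purpose is to show sharpness, and we do not propose it for practical use. The logarithmic gap between the two theorems remains open.

For comparison, we record the behaviour of the Wilcoxon-type estimator and of an estimator that is not restricted to ranks. Part (ii) is a median version of the classical result for two-phase regression.

**Proposition 2.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) If $r_n=o(\Delta_n^{-2})$, then $\max_{k\in\mathcal N_n}\mathrm P_k(|\hat k_W-k|\le r_n)\to0$.*

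*(ii) There is an estimator $\hat k_X$, based on $X_1,\dots,X_n$ and a lower bound for $\min(\theta,1-\theta)$, such that $\min_{k\in\mathcal N_n}\mathrm P_k(\hat k_X=k)\to1$.*

Hence the observations permit exact recovery of $k^*$ throughout Assumption 2.2. The ranks permit it if $n^\kappa\Delta_n/\log^9n\to\infty$, and they do not if $n^\kappa\Delta_n\log^4n\to0$. For example, take normal innovations and $\Delta_n=n^{-2/5}$. The Wilcoxon-type estimator then has error $n^{4/5}$, the best rank estimator has error $n^{1/15+o(1)}$, and $\hat k_X$ has error zero. The special form of (2) is essential here: its partial sums are bounded in probability.

The proof of Theorem 2.1 also gives a bound for testing.

**Corollary 2.1.** *Let Assumption 2.1 hold and $0<\Delta_n=o(n^{-1/2-2\kappa}\log^{-4}n)$. Then, for every sequence of rank tests, the rejection probabilities under (3) and under no change differ by $o(1)$, uniformly in $k^*$.*

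For normal innovations this excludes changes below $n^{-7/6}\log^{-4}n$, whereas the observations estimate $\Delta_n$ with error $O_P(n^{-3/2})$, see Subsection 4.4. We do not prove that the bound in Corollary 2.1 is attained.

## 3 Properties of the rank distribution and proof of Theorem 2.1

Ranks do not depend on $\mu$, so we take $\mu=0$. We write $\Delta=\Delta_n$ and $\lambda=\log n$, and assume that $n$ is large. Positive constants $c,C$ may change from line to line and depend only on the innovation law. The notation $x_n\asymp y_n$ means $cy_n\le x_n\le Cy_n$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Let $p$ be the density of $\varepsilon_1$, and let $f$ and $F$ be the density and distribution function of $Y_1$. In the Student case both $p(x)$ and $f(x)$ are $\asymp(1+|x|)^{-\nu-1}$. Let $\ell$ be the smallest odd integer with $\ell\ge n^{2\kappa}$, so that

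$$\ell^{3+2\gamma}\asymp n^2,\qquad n^{2/5}\le\ell\le Cn^{2/3}.\tag{5}$$

In this section $X=a+Y$ has an arbitrary location vector $a\in[0,1]^n$, and $\mathrm P_a$ denotes its law.

### 3.1 Directions that preserve the ranks

Call a vector field $u:\mathbb R^n\to\mathbb R^n$ *order preserving* if it is smooth, bounded together with its first two derivatives, and satisfies $u_i(x)=u_j(x)$ whenever $x_i=x_j$. The ranks cannot see a motion along such a field, so it can be subtracted from any shift of $a$. Let $\mathsf S$ be the partial sum matrix, $(\mathsf Sv)_i=v_1+\dots+v_i$, and let $Du$ be the Jacobian matrix of $u$.

**Lemma 3.1.** *For every set $\mathcal B$ of permutations, every $v\in\mathbb R^n$ and every order preserving $u$,*

$$\Big|\frac{d}{dt}\mathrm P_{a+tv}(R\in\mathcal B)\big|_{t=0}\Big|^2\le2\,\mathrm E_a\|\mathsf S(v-u(X))\|^2+\mathrm E_a\|Du(X)\|_F^2.\tag{6}$$

*Proof.* Given $\varepsilon_0$, the vector $X$ has density $e^{-H}$, where

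$$H(x)=-\sum_{i=1}^n\log p\big(\varepsilon_0+(\mathsf S(x-a))_i\big).$$

The function $(\log p)''$ is bounded and $-(\log p)''\le2$. Hence $\nabla^2H\preceq2\,\mathsf S^T\mathsf S$. For a vector field $\xi$ put

$$\Gamma(\xi)=\langle\xi,\nabla H\rangle-\operatorname{div}\xi=-e^H\operatorname{div}(\xi e^{-H}).$$

The derivative in (6) equals $\mathrm E_a[1_{\{R\in\mathcal B\}}\Gamma(v)]$.

Each value of $R$ corresponds to a cone whose faces lie in hyperplanes $\{x_i=x_j\}$. The field $u$ is tangent to these faces. The divergence theorem therefore gives $\mathrm E_a[1_{\{R\in\mathcal B\}}\Gamma(u)]=0$. With $\xi=v-u$, the left side of (6) is thus at most $\mathrm E_a\Gamma(\xi)^2$. Two integrations by parts yield

$$\mathrm E_a\Gamma(\xi)^2=\mathrm E_a\langle\xi,\nabla\Gamma(\xi)\rangle=\mathrm E_a\big[\xi^T\nabla^2H\,\xi\big]+\mathrm E_a\sum_{i,j}\partial_i\xi_j\,\partial_j\xi_i.$$

There are no contributions from infinity, since $\xi$, its first two derivatives and $\nabla^2H$ are bounded and $\nabla H$ is square integrable. The last sum is at most $\|Du\|_F^2$, which proves (6). $\square$

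The identity for $\mathrm E_a\Gamma(\xi)^2$ is standard. In the Gaussian case it is the variance formula for the Skorokhod integral, see Nualart (2006).

### 3.2 Cancelling the block sums of a shift

Split $\{1,\dots,n\}$ into $J=\lfloor n/\ell\rfloor$ consecutive *blocks* $B_1,\dots,B_J$ with lengths in $[\ell,2\ell)$, and define

$$[v]^2=\sum_{b=1}^J\Big(\sum_{i\in B_b}|v_i|\Big)^2.$$

We shall construct an order preserving field with almost the same block sums as $v$. Let $L=\lceil J\lambda^2\rceil$ and set

$$A=3,\quad s^2=\ell\quad\text{(normal case)},\qquad A=A_0(n/L)^\gamma,\quad s^2=\lambda^2\quad\text{(Student case)}.$$

Here $A_0$ is a large constant, fixed in the proof of Lemma 5.1. Split $(A,2A]$ into *cells* $I_1,\dots,I_L$ of width $w=A/L$. By (5), $w^{-1}\asymp\ell^{1/2}\lambda^{2+2\gamma}$ in both cases, so

$$w^{-2}\le C\ell\lambda^8.\tag{7}$$

Fix a smooth function $\phi$ with compact support in $(0,1)$, such that $|\phi|\le1$, $\int\phi=0$ and $\phi=1$ on some interval. Put $\phi_l(y)=\phi((y-A)/w-l+1)$, which is supported in $I_l$. For $x\in\mathbb R^n$ define the $n\times L$ matrix $\Phi$ and the $J\times L$ matrix $M$ by

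$$\Phi_{il}=\phi_l(x_i),\qquad M_{bl}=\sum_{i\in B_b}\phi_l(x_i).$$

For $1\le r\le2\ell$, let $M^{(r)}$ be defined like $M$, with the sum restricted to the first $\min(r,|B_b|)$ indices of $B_b$.

Lemma 5.1 below shows that, with probability $1-O(e^{-c\lambda^2})$, the following statements hold at $x=X$:

- **(G1)** Each cell contains at most $Cs^2$ observations, and each block has at most $Cs^2$ observations in $(A,2A]$.
- **(G2)** $\|M^{(r)}\|\le Cs\lambda$ for all $r$.
- **(G3)** $MM^T\succeq cs^2I$.

**Proposition 3.1.** *Under Assumption 2.1, for all $a,a'\in[0,1]^n$ and every set $\mathcal B$ of permutations,*

$$|\mathrm P_a(R\in\mathcal B)-\mathrm P_{a'}(R\in\mathcal B)|\le Cn^\kappa\lambda^4\,[a-a'].$$

*Proof.* Let $v=a'-a$, and let $\bar v\in\mathbb R^J$ be its vector of block sums. Then $\|\bar v\|\le[v]$. Define the following functions of $x$:

$$Q=(MM^T+n^{-1}I)^{-1},\qquad z=Q\bar v,\qquad d=M^Tz,\qquad u=\Phi d.$$

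Since $u_i(x)=\sum_ld_l(x)\phi_l(x_i)$, the field $u$ is order preserving. Its block sums are $Md=\bar v-z/n$.

Suppose that (G1)–(G3) hold at $x$. By (G3),

$$\|M^TQ\|\le C/s,\qquad\|z\|\le C[v]/s^2,\qquad\|d\|\le C[v]/s.$$

If $i$ is the $r$-th index of $B_b$, then

$$(\mathsf S(v-u))_i=\frac1n\sum_{b'<b}z_{b'}+\sum_{j\in B_b,\,j\le i}v_j-(M^{(r)}d)_b.$$

Hence (G2) gives

$$\|\mathsf S(v-u)\|^2\le3\Big(\frac Jn\|z\|^2+2\ell[v]^2+\sum_{r=1}^{2\ell}\|M^{(r)}d\|^2\Big)\le C\ell\lambda^2[v]^2.\tag{8}$$

Next,

$$Du=\operatorname{diag}\Big(\sum_ld_l\phi_l'(x_i)\Big)+\Phi\,Dd.$$

By (G1), the squared Frobenius norm of the diagonal matrix is at most $Cw^{-2}s^2\|d\|^2\le Cw^{-2}[v]^2$. Differentiating $d=M^TQ\bar v$ gives

$$\partial_id=(I-M^TQM)(\partial_iM)^Tz-M^TQ(\partial_iM)d,\qquad\|I-M^TQM\|\le1.$$

The matrix $\partial_iM$ has at most one non-zero entry. It has size at most $C/w$, and its position is given by the block of $i$ and the cell of $x_i$. Therefore (G1) implies

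$$\sum_i\|(\partial_iM)^Tz\|^2\le Cw^{-2}s^2\|z\|^2,\qquad\sum_i\|(\partial_iM)d\|^2\le Cw^{-2}s^2\|d\|^2.$$

It follows that $\|Dd\|_F^2\le Cw^{-2}s^{-2}[v]^2$. The columns of $\Phi$ have disjoint supports, so $\|\Phi\|^2\le Cs^2$ by (G1). Together with (7), this yields

$$\|Du\|_F^2\le Cw^{-2}[v]^2\le C\ell\lambda^8[v]^2.\tag{9}$$

For arbitrary $x$, each of $\|M\|$, $\|\Phi\|$, $\|Q\|$ and $w^{-1}$ is at most $n$. The left sides of (8) and (9) are therefore always at most $n^C[v]^2$. The event on which (G1)–(G3) fail contributes $o([v]^2)$ to their expectations.

Thus the right side of (6) is at most $C\ell\lambda^8[v]^2$ at every point of the segment from $a$ to $a'$. Integrating along the segment completes the proof. $\square$

### 3.3 Proof of Theorem 2.1 and Corollary 2.1

The location vectors for change-points $k$ and $k'$ differ by a vector $v$ with $[v]\le\Delta|k-k'|$. Put

$$\eta_n=r_n\Delta n^\kappa\lambda^4\to0,\qquad m=\lceil\eta_n^{-1/2}\rceil,\qquad k_j=[n\theta]+2jr_n,\quad0\le j<m.$$

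These points belong to $\mathcal N_n$, since $mr_n\le Cr_n/\eta_n\le C/\Delta=o(\sqrt n)$. The $m$ events $\{|\tilde k-k_j|<r_n\}$ are disjoint, so one of them has $\mathrm P_{k_0}$-probability at most $1/m$. For that $j$, Proposition 3.1 gives

$$\mathrm P_{k_j}\big(|\tilde k-k_j|<r_n\big)\le1/m+Cm\eta_n\to0.$$

This proves the theorem.

For the corollary, apply Proposition 3.1 with $a'=0$ and $a_i=\Delta1_{\{i>k^*\}}$. Then $[a]\le C\Delta\sqrt{n\ell}\le C\Delta n^{1/2+\kappa}$. $\square$

## 4 A rank estimator with calibrated scores and proof of Theorem 2.2

The idea is to reconstruct the observations from their ranks. We do so by choosing scores whose partial sums stay close to straight lines, as the partial sums of the observations do.

### 4.1 Construction of the estimator

For a function $G$ define

$$S_i=\sum_{j\le i}G(X_j),\qquad T_i=\operatorname*{med}_{1\le j\le\ell}\frac{S_{i+j}+S_{i-j}}2,$$

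and, for a slope $\alpha$,

$$D_i(G,\alpha)=\max_{\ell\le h\le12\ell}|T_{i+h}-T_{i-h}-2h\alpha|.$$

The statistic $D_i$ depends only on the values $G(X_j)$ with $i-13\ell<j\le i+13\ell$.

*Step 1: candidates.* Let $N=\lfloor n/\lambda\rfloor$ and $K=\lfloor N/(\ell\lambda^5)\rfloor$. We call $X_1,\dots,X_N$ the reference sample. Put $N_x=\#\{i\le N:X_i\le x\}$ and $F_N(x)=N_x/N$. Assign to $x$ the class

$$\chi(x)=\Big(1_{\{N_x>N/2\}},\ \big\lfloor K\log\big(1+\min(N_x,N-N_x)\big)\big\rfloor\Big).$$

There are at most $CK\lambda$ classes. A *score* is a function

$$G(x)=F^{-1}\big(F_N(x)+\beta_{\chi(x)}\big),\qquad\beta_\chi\in n^{-1}\mathbb Z,\quad|\beta_\chi|\le\lambda/\sqrt N,$$

with $G(x)=0$ if the argument of $F^{-1}$ lies outside $(0,1)$. Each $G(X_i)$ is a function of the ranks.

A *candidate* is a tuple $(G,\alpha_0,\alpha_1,t)$, where $G$ is a score and $\alpha_0,\alpha_1\in[-2,2]$ and $t\in[\ell^{-1/2},1]$ belong to $n^{-2}\mathbb Z$. There are at most $\exp(CK\lambda^2)$ candidates.

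*Step 2: calibration.* Let $m=\lfloor N/(27\ell)\rfloor-1$. A candidate is *admissible* if each of the inequalities

$$D_{N+27\ell j}(G,\alpha_0)>t,\qquad D_{n-27\ell j}(G,\alpha_1)>t$$

holds for at most $2m/\lambda$ of the indices $j=1,\dots,m$. Select an admissible candidate that maximises $|\alpha_1-\alpha_0|/t$, breaking ties by a fixed rule. If no admissible candidate has $\alpha_0\ne\alpha_1$, put $\hat k_R=1$.

*Step 3: coarse location.* Let $j_r=2N+5\ell r$ for $1\le r\le(n-3N)/(5\ell)$. With the selected candidate, compute

$$V_r=\frac{T_{j_r+\ell}-T_{j_r-\ell}}{2\ell}.$$

Put $\xi_r=1$ if $|V_r-\alpha_0|<|V_r-\alpha_1|$, and $\xi_r=-1$ otherwise. Let $\hat r$ be the smallest maximiser of $\xi_1+\dots+\xi_r$.

*Step 4: fine location.* Put $i_0=j_{\hat r}-5\ell$ and $i_1=j_{\hat r}+9\ell$. Let $\hat k_R$ be an integer nearest to the solution $k$ of

$$T_{i_1}-T_{i_0}=\alpha_0(k-i_0)+\alpha_1(i_1-k).\tag{10}$$

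### 4.2 A time reversal property

Calibration uses only windows without a change, whereas (10) is applied across the change. The next lemma connects the two situations. It shows that the left and right halves of a window separately recover the innovation at its centre.

**Lemma 4.1.** *Let $X_i=\delta+Y_i$ and $S_i-S_{i-1}=G(X_i)$ for all $i\in\mathbb Z$, where $G$ is a fixed function. Let $h>\ell$ and suppose that*

$$\mathrm P(|T_h-T_{-h}-2h\alpha|>t)\le\eta,\qquad\mathrm P(|G(X_0)-X_0|>t)\le\eta.$$

*Then each of the inequalities*

$$|T_h-S_0-h\alpha+\varepsilon_0|\le3t,\qquad|S_0-T_{-h}-h\alpha-\varepsilon_0|\le3t$$

*holds with probability at least $1-\eta-2\sqrt{3\eta}$.*

*Proof.* Write $g(x)=G(x)-x$ and

$$\zeta=T_h-S_1+\delta+\varepsilon_1-h\alpha,\qquad\zeta'=S_{-1}-T_{-h}+\delta-\varepsilon_{-1}-h\alpha.$$

The two expressions to be bounded are $\zeta+g(X_1)$ and $\zeta'+g(X_0)$.

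Since $h>\ell$, the variable $\zeta$ is a function of $(\varepsilon_j)_{j\ge1}$ and $\zeta'$ is a function of $(\varepsilon_j)_{j\le-1}$. The substitution $\varepsilon_j\mapsto-\varepsilon_{-j}$ preserves the law of the innovations. It sends $X_j$ to $X_{1-j}$, and hence $S_i-S_1$ to $S_{-1}-S_{-i}$ and $\zeta$ to $\zeta'$. Therefore $\zeta$ and $\zeta'$ are independent and identically distributed.

Their sum equals $T_h-T_{-h}-2h\alpha-g(X_0)-g(X_1)$. Consequently,

$$\mathrm P(\pm\zeta>3t/2)^2\le\mathrm P(|\zeta+\zeta'|>3t)\le3\eta,$$

and the claim follows. $\square$

### 4.3 Proof of Theorem 2.2

All bounds below are uniform in $k^*\in\mathcal N_n$. Put $\omega=\exp(2\Delta\sqrt\lambda)$ in the normal case and $\omega=1$ in the Student case. Then $\omega=n^{o(1)}$. Let $t_0$ be $\omega\lambda^8\ell^{-1/2}$, rounded up to $n^{-2}\mathbb Z$.

Condition on the reference sample, so that every score is a fixed function. For a candidate, let $q_0$ be the probability of $D_i(G,\alpha_0)>t$ for an independent stationary sequence $(Y_j)$. Let $q_1$ be the probability of $D_i(G,\alpha_1)>t$ for $(Y_j+\Delta)$. By Lemma 5.2, we may assume that the reference sample has two properties:

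- **(a)** $\mathrm P(|G(\delta+Y_1)-\delta-Y_1|>\ell^{-1/2})\le1/\lambda+C\Delta$ for every score $G$ and $\delta\in\{0,\Delta\}$, where $Y_1$ denotes an independent copy of the noise.
- **(b)** Some candidate has $t=t_0$, $|\alpha_1-\alpha_0|\ge\Delta/2$ and $q_0,q_1\le1/\lambda$.

The $2m$ calibration windows involve disjoint sets of innovations, none of which enters the reference sample. The first $m$ windows lie before the change and the others after it. By Hoeffding's inequality, the observed frequencies in Step 2 are within $1/\lambda$ of $q_0$ and $q_1$ for all candidates, except with probability at most

$$4\exp(CK\lambda^2-2m/\lambda^2).$$

This tends to zero because $m/\lambda^2\asymp K\lambda^3$.

Outside this exceptional event the candidate in (b) is admissible. The selected candidate therefore satisfies

$$q_0,q_1\le3/\lambda,\qquad\frac{t}{|\alpha_1-\alpha_0|}\le\rho_n:=\frac{2t_0}\Delta.\tag{11}$$

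Moreover $\rho_n\le n^{1/2-\kappa+o(1)}=o(\ell)$, since $\kappa\ge1/5$. From now on we also condition on the calibration windows. They are independent of the windows of Step 3 and of the innovations within distance $13\ell$ of $k^*$.

Let $r^*$ be the largest $r$ with $j_r+2\ell\le k^*$. The windows defining $V_r$ are independent. They lie before the change for $r\le r^*$ and after it for $r\ge r^*+2$. By (11) and $\rho_n<\ell$, each of the corresponding signs $\xi_r$ is wrong with probability at most $3/\lambda$.

If $\hat r=r^*-j$ or $\hat r=r^*+1+j$ with $j\ge1$, then at least half of $j$ specified signs are wrong. Hence

$$\mathrm P\big(\hat r\notin\{r^*,r^*+1\}\big)\le2\sum_{j\ge1}2^j(3/\lambda)^{j/2}\to0.$$

For each of the two remaining values of $\hat r$, both $k^*-i_0$ and $i_1-k^*$ lie in $[2\ell,12\ell]$. The difference $S_{k^*}-T_{i_0}$ involves only observations before the change, and $T_{i_1}-S_{k^*}$ only observations after it. By (a) and (11), Lemma 4.1 applies to both, with $\eta=3/\lambda+C\Delta\to0$. With probability tending to one, for both values of $\hat r$,

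$$|S_{k^*}-T_{i_0}-\alpha_0(k^*-i_0)-\varepsilon_{k^*}|\le3t,\qquad|T_{i_1}-S_{k^*}-\alpha_1(i_1-k^*)+\varepsilon_{k^*}|\le3t.$$

On adding the two expressions, $\varepsilon_{k^*}$ cancels. The solution of (10) is therefore within $6\rho_n$ of $k^*$. Rounding to a nearest integer at most doubles this distance, so

$$|\hat k_R-k^*|\le12\rho_n\le\frac{C\omega\lambda^8}{n^\kappa\Delta}.$$

If $\Delta\le\lambda^{-1/2}$, then $\omega\le e^2$ and the asserted bound follows. Otherwise the right side is at most $n^{-\kappa+o(1)}<1$, and $\hat k_R=k^*$. $\square$

### 4.4 Proof of Proposition 2.1

Fix any sequence $k^*\in\mathcal N_n$.

(i) The empirical distribution function of $Y_1,\dots,Y_n$ is uniformly within $O_P(n^{-1/2})$ of $F$. Since $f$ is bounded, $\max_i|R_i/n-F(Y_i)|=O_P(\Delta)$.

Let $m=\lceil\sqrt{r_n+1}/\Delta\rceil$. Then $m\to\infty$, $r_n=o(m)$ and $m\Delta^2\to0$. By (4) and the invariance principle for bounded 1-dependent sequences, the process

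$$\frac{W_n(k^*+[m\tau])-W_n(k^*)}{n\sqrt m},\qquad-1\le\tau\le1,\tag{12}$$

converges in distribution to $\sigma$ times a two-sided Brownian motion. Here $\sigma^2$ is the long-run variance of $(F(Y_i))$.

We have $\sigma>0$. Indeed, given the innovations with even index, the variables

$$F(Y_j)+F(Y_{j+1})=1+F(\varepsilon_j-\varepsilon_{j-1})-F(\varepsilon_j-\varepsilon_{j+1}),\qquad j\text{ odd},$$

are independent and almost surely non-degenerate.

The limit of (12) takes both positive and negative values almost surely. On the range $|k-k^*|\le r_n$, the process is uniformly $o_P(1)$. With probability tending to one, neither the maximum nor the minimum of $W_n$ is attained in that range. This proves (i).

(ii) Let $0<\theta_0\le\min(\theta,1-\theta)$, and let $h$ be an odd integer with $h/n\to\theta_0/5$. Compute $T_i$ with $G(x)=x$ and with $h$ in place of $\ell$. For $i\in\{h,3h,n-3h,n-h\}$,

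$$T_i=\mu i+\Delta(i-k^*)_+-\varepsilon_0+\operatorname*{med}_{1\le j\le h}\frac{\varepsilon_{i+j}+\varepsilon_{i-j}}2,$$

and the median is $O_P(n^{-1/2})$.

Draw one line through the first two points $(i,T_i)$ and another through the last two. On $[0,n]$ they are within $O_P(n^{-1/2})$ of two lines that meet at $k^*$. Their slopes differ by $\Delta+O_P(n^{-3/2})$. They therefore intersect at $k^*+O_P(n^{-1/2}/\Delta)=k^*+o_P(1)$, and we take $\hat k_X$ to be the nearest integer. $\square$

## 5 Auxiliary results

The observations are 1-dependent. Inequalities for independent summands are therefore applied separately to odd and even indices, without further mention. We call an event *very likely* if it has probability $1-O(e^{-c\lambda^2})$. An intersection of polynomially many such events, with common constants, is again very likely.

The first lemma provides the properties of $M$ used in Section 3.

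**Lemma 5.1.** *Under Assumption 2.1, the statements (G1)–(G3) are very likely under $\mathrm P_a$, uniformly in $a\in[0,1]^n$.*

*Proof.* In the normal case, $\mathrm P_a(X_i\in I_l)\le C/L$. In the Student case,

$$\mathrm P_a(X_i\in I_l)\le CwA^{-\nu-1}=CA_0^{-\nu}/n,$$

and we fix $A_0$ so that this is at most $1/(4n)$. In both cases the probability is at most $Cs^2/(\ell L)$.

*Proof of (G1).* The counts in (G1) have expectation at most $Cs^2$. Since $s\ge\lambda$, Chernoff's bound applies.

*Proof of (G2).* The matrix $M^{(r)}$ is a sum over $i$ of matrices $Z_i$, each with at most one non-zero entry, of modulus at most one. The matrices $\sum_i\mathrm EZ_iZ_i^T$ and $\sum_i\mathrm EZ_i^TZ_i$ are diagonal. Their entries are bounded by the expected counts above, and centring only decreases these matrices. By Theorem 6.1, it is very likely that $\|M^{(r)}-\mathrm EM^{(r)}\|\le Cs\lambda$. Furthermore,

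$$\|\mathrm EM^{(r)}\|\le2\ell\sqrt{JL}\,\max_{i,l}|\mathrm E\phi_l(X_i)|.$$

In the normal case $|\mathrm E\phi_l(X_i)|\le Cw^2$, because $\int\phi=0$ and $f'$ is bounded. The right side is then at most $C\ell/J\le Cs$. In the Student case $|\mathrm E\phi_l(X_i)|\le1/n$, and the right side is at most $C\lambda=Cs$.

*Proof of (G3).* Call an odd index $j<n$ *free* if $|\varepsilon_{j-1}|\le1$ and $|\varepsilon_{j+1}|\le1$. It is very likely that every block contains at least $c\ell$ free indices. Condition on innovations with even index for which this holds.

For free $j$, the innovation $\varepsilon_j$ enters only $X_j$ and $X_{j+1}$. Since $X_j+X_{j+1}\le4$ and $A\ge3$, at most one of these two observations lies in $(A,2A]$.

*Normal case.* Call a free index $j$ *active in $I_l$* if $X_j\in I_l$. This has conditional probability at least $c/L$, independently over $j$. As $\ell/L\asymp n^{1/3}\lambda^{-2}$, it is very likely that for every $b$ and $l$, at least $c\ell/L$ indices of $B_b$ are active in $I_l$.

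Condition further on which indices are active in which cells, and on all $\varepsilon_j$ with $j$ odd and not active. The active observations remain independent, and each has a density $\asymp1/w$ on its cell. Their successors $X_{j+1}$ do not contribute to $M$.

Fix a unit vector $z\in\mathbb R^J$. The coordinates $(M^Tz)_l$ are now independent. Each is a constant plus a sum of independent terms bounded by one, and its variance satisfies

$$\sigma_l^2\ge c(\ell/L)\sum_bz_b^2=c\ell/L.$$

By Theorem 6.2,

$$\mathrm P\big(|(M^Tz)_l|\le\sigma_l/10\big)\le0.08+C/\sigma_l\le1/4.$$

By Hoeffding's inequality, with probability at least $1-e^{-L/8}$, at least half of the coordinates exceed $\sigma_l/10$ in modulus. In that case $\|M^Tz\|^2\ge c\ell$.

The unit sphere has a $1/n$-net with at most $(3n)^J$ points, and $J\log(3n)=o(L)$. It is thus very likely that the bound holds on the whole net. Since $\|M\|\le n$, we obtain $\|M^Tz\|\ge\sqrt{c\ell}-1$ for every unit vector $z$. This is (G3).

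*Student case.* The expected number of observations in $(A,2A]$ is at most $L/4$. It is very likely that there are at most $L/2$.

Fix a block $B_b$, and condition on all innovations except the $\varepsilon_j$ with $j\in B_b$ free. This determines all observations except the corresponding pairs $(X_j,X_{j+1})$. Let $\mathcal E$ be the set of cells that contain none of the determined observations. By the previous paragraph we may assume $|\mathcal E|\ge L/2$. The undetermined pairs are independent, and each of their members has a density $\asymp A^{-\nu-1}$ on $(A,2A]$.

Call a free $j\in B_b$ a *success* if $\phi_l(X_j)=1$ for some $I_l\in\mathcal E$. This has probability at least $cL/n$. Since $\ell L/n\asymp\lambda^2$, it is very likely that there are at least $c\lambda^2$ successes.

Now reveal the pairs one at a time. A *collision* occurs when a pair hits a cell already hit by an earlier pair. As long as at most $C\lambda^2+1$ cells have been hit, the conditional probability of a collision is at most $C\lambda^2/n$. The probability that (G1) holds and at least $\lceil\lambda\rceil$ collisions occur is therefore at most

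$$(C\ell\lambda^2/n)^{\lceil\lambda\rceil}\le e^{-c\lambda^2}.$$

The number of successes that share their cell with another observation is at most twice the number of collisions. Hence it is very likely that at least $c\lambda^2$ columns of $M$ equal the $b$-th unit vector. This holds simultaneously for all $b$, so $MM^T\succeq c\lambda^2I$. $\square$

The second lemma shows that the family of scores is rich enough.

**Lemma 5.2.** *Under Assumptions 2.1 and 2.2, the reference sample has properties (a) and (b) of Subsection 4.3 with probability tending to one.*

*Proof.* Write $\bar F=\min(F,1-F)$. In both cases of Assumption 2.1, $f\ge c\bar F^{1+\gamma}$. By the mean value theorem,

$$|F^{-1}(F(x)+y)-x|\le C|y|\,\bar F(x)^{-1-\gamma}\qquad\text{if }|y|\le\bar F(x)/2.\tag{13}$$

We also write $F(I)$ and $F_N(I)$ for the mass of an interval $I$. Apply Bernstein's inequality to the intervals with endpoints $F^{-1}(j/N)$, $0\le j\le N$, and use monotonicity. With probability tending to one, all intervals and half-lines satisfy

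$$|F_N(I)-F(I)|\le C\Big(\sqrt{\lambda F(I)/N}+\lambda/N\Big).\tag{14}$$

This implies $F(I)\le2F_N(I)+C\lambda/N$, so (14) also holds with $F_N(I)$ under the root. Fix a reference sample without ties that satisfies (14). Below, $Y_1$ denotes an independent copy of the noise.

*Proof of (a).* Every score satisfies $|F_N(x)+\beta_{\chi(x)}-F(x)|\le2\lambda/\sqrt N$. If $\bar F(x)\ge\lambda^{-2}$, then (13) and (5) give

$$|G(x)-x|\le C\lambda^5N^{-1/2}\le\ell^{-1/2}.$$

Moreover, $\mathrm P(\bar F(\delta+Y_1)<\lambda^{-2})\le2\lambda^{-2}+C\Delta$. This proves (a).

*Proof of (b).* Choose a point $x_\chi$ in each class, and let $\beta_\chi$ be $F(x_\chi)-F_N(x_\chi)$ rounded to $n^{-1}\mathbb Z$. By (14), this defines a score $G$.

Suppose that $u=\bar F(x)\ge\lambda^2/N$. Then $\min(N_x,N-N_x)\le2Nu$ by (14). By the definition of the classes, the interval between $x$ and $x_{\chi(x)}$ has $F_N$-mass at most $Cu/K$. A second use of (14) gives

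$$|F_N(x)+\beta_{\chi(x)}-F(x)|\le C\Big(\sqrt{\frac{\lambda u}{KN}}+\frac\lambda N\Big)\le\frac u2.\tag{15}$$

Put $u_0=(\omega\ell\lambda^2)^{-1}$, which exceeds $\lambda^2/N$, and define

$$g(x)=(G(x)-x)\,1_{\{\bar F(x)\ge u_0\}}.$$

Note that $\omega^\gamma=1$ in both cases. From (13), (15) and (5),

$$\begin{aligned}\mathrm Eg(Y_1)^2&\le C\int_{u_0}^{1/2}\Big(\frac{\lambda u}{KN}+\frac{\lambda^2}{N^2}\Big)u^{-2-2\gamma}\,du\\&\le Cu_0^{-2\gamma}\Big(\frac{\lambda^2}{KN}+\frac{\lambda^2}{N^2u_0}\Big)\le C\omega\lambda^{13}\frac{\ell^{1+2\gamma}}{n^2}\le\frac{C\omega\lambda^{13}}{\ell^2}.\end{aligned}$$

The inequality $f(x-\Delta)\le C\omega f(x)$ holds for all $x$ in the Student case. In the normal case it holds for $|x|\le4\sqrt\lambda$. This range contains the support of $g$, and $\Delta+Y_1$ falls outside it with probability at most $n^{-3}$. Hence, for $\delta\in\{0,\Delta\}$,

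$$\mathrm Eg(\delta+Y_1)^2\le C\omega^2\lambda^{13}\ell^{-2},\qquad\mathrm P\big(\bar F(\delta+Y_1)<u_0\big)\le\frac{C}{\ell\lambda^2}.\tag{16}$$

Let $\alpha(\delta)=\delta+\mathrm Eg(\delta+Y_1)$, and let $\alpha_0,\alpha_1$ be $\alpha(0),\alpha(\Delta)$ rounded to $n^{-2}\mathbb Z$. The density $f$ has finite Fisher information, so $\int(\sqrt{f(x-\Delta)}-\sqrt{f(x)})^2dx\le C\Delta^2$. The Cauchy–Schwarz inequality and (16) give

$$|\alpha(\Delta)-\alpha(0)-\Delta|\le C\Delta\big(\mathrm Eg(Y_1)^2+\mathrm Eg(\Delta+Y_1)^2\big)^{1/2}=o(\Delta).$$

Thus $(G,\alpha_0,\alpha_1,t_0)$ is a candidate with $|\alpha_1-\alpha_0|\ge\Delta/2$.

It remains to bound $q_0$ and $q_1$. Consider an independent stationary sequence $X_i=\delta+Y_i$ on the window $-13\ell<i\le13\ell$. By (16), all its values satisfy $\bar F(X_i)\ge u_0$, except with probability $C\lambda^{-2}$. In that case

$$S_i-S_0=i\alpha(\delta)+\varepsilon_i-\varepsilon_0+Z_i,$$

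where $Z_0=0$ and $Z_i-Z_{i-1}=g(X_i)-\mathrm Eg(X_i)$. The median is 1-Lipschitz in the maximum norm, so

$$D_0(G,\alpha(\delta))\le2\max_{|i|\le12\ell}\Big|\operatorname*{med}_{1\le j\le\ell}\frac{\varepsilon_{i+j}+\varepsilon_{i-j}}2\Big|+2\max_{|i|\le13\ell}|Z_i|.$$

Each median is taken over $\ell$ iid symmetric variables with a positive continuous density. By Hoeffding's inequality, it is very likely that the first maximum is at most $\lambda\ell^{-1/2}$. By Kolmogorov's inequality and (16), the second maximum exceeds $t_0/4$ with probability at most

$$\frac{C\omega^2\lambda^{13}}{\ell t_0^2}\le C\lambda^{-3}.$$

Rounding the slope changes $D_0$ by at most $24\ell n^{-2}=o(t_0)$. Therefore $q_0,q_1\le C\lambda^{-2}\le1/\lambda$. $\square$

## 6 Auxiliary results from the literature

Besides the classical inequalities named above, we used the Dvoretzky–Kiefer–Wolfowitz inequality and the invariance principle for bounded 1-dependent stationary sequences (Billingsley, 1999, Section 19) in Subsection 4.4. The following two results were used in Lemma 5.1.

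**Theorem 6.1** (Theorem 1.6, Tropp, 2012). *Let $Z_i$ be finitely many independent centred $d_1\times d_2$ random matrices with $\|Z_i\|\le B$ almost surely. Put $\sigma^2=\max\{\|\sum_i\mathrm EZ_iZ_i^T\|,\|\sum_i\mathrm EZ_i^TZ_i\|\}$. Then, for all $y>0$,*

$$\mathrm P\Big(\Big\|\sum_iZ_i\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{\sigma^2+By/3}\Big).$$

**Theorem 6.2** (Berry–Esseen; Chapter V, Petrov, 1975). *Let $Z_i$ be finitely many independent centred random variables with $\sigma^2=\sum_i\mathrm EZ_i^2>0$. The distribution function of $\sigma^{-1}\sum_iZ_i$ differs from the standard normal one by at most $C\sigma^{-3}\sum_i\mathrm E|Z_i|^3$, where $C$ is an absolute constant.*
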